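# When Does Friction Bound the Noncollocated Velocities? An Exact Criterion for Planar Arms with Two Passive Joints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collocated adaptive control of underactuated systems assumes that the noncollocated velocities stay bounded, and friction has been suggested as a reason why they do. This work determines when that is true for planar revolute arms with two passive joints and viscous joint friction. The answer is an inequality between two numbers that depend only on the inertia matrix. If it holds, any positive friction bounds the passive velocities for every bounded reference with bounded velocity and acceleration. If it fails, no amount of friction is enough: exact tracking of some such reference, from a large initial velocity, makes the passive velocities grow exponentially. Under an additional rank condition, a periodic reference does so on a set of initial conditions of infinite volume. Friction is itself responsible, since removing it from the first passive joint limits the growth under exact tracking to a linear one. Both cases occur for an arm of four identical rods, depending on where its two motors are placed.

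## I. Introduction

A collocated controller drives the actuated joints of a mechanism along a reference and leaves the passive joints to their own dynamics [1]. Romano, Pucci and Nori [2] obtained an adaptive controller of this kind by extending the Slotine–Li scheme [3]. Their convergence theorem takes bounded passive velocities as a hypothesis. On the basis of simulations, they suggest that friction helps to enforce it. This paper asks for which robots friction does so, whatever the reference.

Existing results on the passive dynamics give sufficient conditions. Lanza [4] gives conditions for the stability of the internal dynamics of multibody systems. Chang and Jeon [5] treat damped passive variables that are cyclic, whereas the second passive angle of an arm generally is not.

Dissipation is also known to be capable of destabilizing [6]. The closest precedent is the work of Bizyaev, Borisov and Kuznetsov [7] on a nonholonomic sleigh with an oscillating mass. They find numerically a parametric instability that requires friction. It is unbounded when the equations happen to be linear, and saturates otherwise. Without friction, exponential energy growth is known for special orbits of chaotic Hamiltonian systems [8] and for sets of infinite measure in a billiard [9]. In the arms considered here, the frozen frictionless motion is integrable, and angular momentum obstructs exponential growth.

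We give a necessary and sufficient condition for friction to bound the passive velocities. It covers every planar revolute arm with two passive joints, for any number of links, with or without gravity. The proof of growth uses two known ideas. One is the turn-by-turn analysis of separatrix crossings, for which Neishtadt [10] proved that the exceptional set is smaller than any power of the perturbation. The other is phase displacement, from accelerator physics [11]. The estimates needed here are proved in the Appendix.

Section II fixes the model and recalls the controller. Section III states the criterion, and Section IV applies it to arms of uniform rods. Section V discusses its limits.

## II. Background

### A. Notation

- $q_n=(\varphi,\theta)$ contains the two passive joint angles, with $\varphi$ nearer to the base. The location of this first passive joint is $O$.
- $c=q_c\in\mathbb R^m$ contains the actuated angles and is called the *shape*.
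- $r$ is the reference, and $e=c-r$ is the tracking error.
- $K$ and $k$ denote large and small positive constants, which may change from line to line. A subscript in $O_\rho(\cdot)$ allows the constant to depend on $\rho$.
- $\{\cdot,\cdot\}$ is the Poisson bracket.

### B. System modeling and properties

Consider a planar serial arm with rigid links and unlimited revolute joints, in uniform gravity, possibly zero. With the passive coordinates listed first,

$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)+F_v\dot q=\begin{pmatrix}0_2\\ \bar\tau\end{pmatrix}.\tag{1}$$

The matrix $M$ is positive definite. The matrix $F_v$ is constant, diagonal and positive definite, with passive block $F=\operatorname{diag}(f_1,f_2)$.

At a fixed shape, the links between the passive joints form an inner body, and those beyond form an outer body. Let $B(c)$ be the inertia of the outer body about the second passive joint. Let $A(c)$ be the inertia about $O$ of the inner body, with the outer mass added at that joint. Let $b(c)$ be the distance between the passive joints times the norm of the outer body's first moment about its joint. The passive block of $M$ is then

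$$M_n=\begin{pmatrix}D&B+\beta\\ B+\beta&B\end{pmatrix},\qquad D=A+B+2\beta,\qquad \beta=-b\cos\vartheta .$$

Here $\vartheta=\theta-\theta_s(c)$, with an offset $\theta_s$ that is smooth where $b>0$. Positive definiteness gives $b^2<AB$. Set

$$D_\pm=A+B\pm2b,\qquad a=\frac{B+\beta}{D},\qquad \mu=\frac{AB-\beta^2}{D}.$$

The mean of $a$ over $\theta$ is

$$\bar a=\frac12+\frac{B-A}{2\sqrt{D_-D_+}}\in(0,1).$$

A reference is *admissible* if $r$, $\dot r$ and $\ddot r$ are bounded. This is Assumption 1 of [2]. A *tracking motion* is a solution of (1) on $[0,\infty)$ with $\dot e\in L^2\cap L^\infty$ for some admissible $r$.

### C. A known adaptive control result

Let $\varpi$ be the base parameters, $Y(q,\dot q,\xi,\dot\xi)$ the Slotine–Li regressor, and $s=\dot q-\xi$. The laws of [2, Theorem 1] are

$$\bar\tau=Y_c\hat\varpi-K_cs_c,\qquad \dot{\hat\varpi}=-\Gamma Y^\top s,\qquad \dot\xi_c=\ddot r-\Lambda_1\dot e-\Lambda_2e,\qquad Y_n\hat\varpi=K_ns_n.\tag{2}$$

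The last equation defines $\dot\xi_n$. The gains are positive definite, and all but $\Gamma$ are diagonal. For a suitable primitive $e_I$ of $e$,

$$s_c=\dot e+\Lambda_1e+\Lambda_2e_I.$$

In [2, Appendix B], a uniformly positive definite quadratic form in $(e_I,e,s,\hat\varpi-\varpi)$ is shown to have derivative at most $-s^\top F_vs$. We use two consequences.

- If these errors start small, the estimate of $M_n$ stays uniformly invertible, and $s,\dot e\in L^2\cap L^\infty$. Inequality (8) below excludes finite escape, so the solution is a tracking motion. If $\dot q_n$ is bounded, so are $\xi$, $\dot\xi$ and $\bar\tau$.
- If the errors start at zero, they stay there. Thus every solution of (1) with $e\equiv0$ is realized by (2).

## III. Main Theoretical Results

At high speed, the passive joints nearly follow the *frozen motion*, obtained by fixing the shape and removing friction and gravity. Its Hamiltonian and velocity are

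$$H=\tfrac12p^\top M_n^{-1}p=\frac{p_1^2}{2D}+\frac{(p_2-ap_1)^2}{2\mu},\qquad v=M_n^{-1}p.$$

It conserves $H$ and the angular momentum $p_1$.

Call a state *rotating* if $2H>p_1^2/D_-$. Then $v_2$ keeps a sign $\sigma$, and the rotation is *upper* for $\sigma=+1$ and *lower* for $\sigma=-1$. Write $\langle\cdot\rangle$ for the time average over one turn, and define

$$\omega_i=\langle v_i\rangle,\qquad I=\frac1{2\pi}\int_0^{2\pi}p_2\,d\theta,\qquad x=\frac I{p_1}.$$

For $p_1>0$ one has $x=x_\sigma(2H/p_1^2)$, where

$$x_\pm(h)=\bar a\pm\frac1{2\pi}\int_0^{2\pi}\sqrt{\mu\,(h-1/D)}\,d\theta .$$

The criterion uses the following functions of the shape:

$$S_\pm=x_\pm(1/D_-),\qquad X=x_+(h_*),\qquad\text{where}\quad \frac1{2\pi}\int_0^{2\pi}\frac{\sqrt\mu\,d\theta}{D\sqrt{h_*-1/D}}=\bar a.\tag{3}$$

The numbers $S_\pm$ are the values of $x$ on the two separatrices. The next lemma shows that $X$ is the value at which the first passive joint reverses its mean direction.

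**Lemma 1.** *Equation (3) has a unique solution $h_*>1/D_-$. The function $X$ is continuous, $X>S_+$, and $X\ge1$, with $X=1$ when $b=0$. For $p_1>0$, one has $\omega_1>0$ on lower rotations, while $\omega_1$ has the sign of $X-x$ on upper rotations.*

The proof is in Appendix A. Now set

$$S^*=\max_c S_+(c),\qquad X_*=\min_c X(c).$$

**Theorem 1.** *Consider System (1), with any $f_1,f_2>0$.*

*i) If $S^*\le X_*$, then $\dot q_n$ is bounded along every tracking motion. In particular, for small initial errors, the laws (2) satisfy the boundedness hypothesis of [2] and produce bounded torques.*

*ii) If $S^*>X_*$, there are a smooth admissible reference, a solution with $e\equiv0$, and $\alpha>0$ such that $|\dot q_n(t)|\ge k\exp(\alpha t)$ for all $t\ge0$. The torque along this solution is unbounded.*

The proof is in Appendices B–D. The friction coefficients and gravity do not enter the criterion.

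The growth comes from a cycle with two phases. First, a quick change of shape carries the state onto a separatrix and releases it with a larger $x$, while friction has no time to change $p_1$. Second, the actuators rest at a shape with $X<x$. The first passive joint then turns against the angular momentum, so its friction torque increases $p_1$. Each cycle multiplies $p_1$ by a factor greater than one.

The reference in ii) is timed for one initial condition. When the two separatrices can be moved independently, which requires $m\ge2$, no such timing is needed.

**Theorem 2.** *Assume that $S^*>X_*$, and that the gradients of $S_+$ and $S_-$ are linearly independent on a dense subset of $\{b>0\}$. For any $f_1,f_2>0$, there are a smooth periodic reference, constants $\alpha,k>0$, and a nonempty open set $\mathcal K$ of states $(q_n,\dot q_n)\in\mathbb T^2\times\mathbb R^2$, invariant under positive scaling of $\dot q_n$, with the following property.*

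*For every large $V$, all initial conditions in $\mathcal K$ with $|\dot q_n(0)|\ge V$, except a set of volume at most $\exp(-kV)$, satisfy under $e\equiv0$*

$$|\dot q_n(t)|\ge k\,|\dot q_n(0)|\exp(\alpha t)\qquad\forall t\ge0.$$

The proof is in Appendix E. The last result, proved in Appendix B, shows that the growth needs friction at the first passive joint.

**Proposition 1.** *Take $f_1=0$ and $f_2>0$ in (1). For every arm, every admissible reference and every solution with $e\equiv0$, one has $|\dot q_n(t)|\le K(1+t)$. If the first passive joint is the base joint and gravity is absent, then $\dot q_n$ is bounded.*

## IV. Examples

**One passive joint.** The derivation of (7) below also applies to a planar arm with a single passive joint, such as the leg tested in [2]. It gives $\frac d{dt}|p|\le(-k+K|\dot e|)|p|+K$. Since $\dot e\in L^2$, the velocity is bounded. The suggestion of [2] is therefore correct for tracking motions of that robot.

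**A bounded placement.** The Cauchy–Schwarz inequality gives $p_2^2\le2HB$, so $S_+\le\sqrt{B/D_-}$. By Lemma 1, case i) holds whenever $B\le D_-$ at every shape.

Consider four uniform rods of unit mass and length. Let joint 4 and any one other joint be passive. Then $B=1/3\le D_-$, and any positive friction bounds the passive velocities.

**An unbounded placement.** In the same arm, let joints 1 and 3 be passive. With $\varrho=2|\cos(q_2/2)|$,

$$A=\tfrac23+\tfrac52\varrho^2,\qquad B=\tfrac53+\cos q_4,\qquad b=\tfrac{\varrho}2\,|3+\exp(iq_4)|.$$

At $q_2=\pi$ one has $b=0$, so $X_*=1$.

To estimate $S_+$, use $D=D_+-4b\cos^2(\vartheta/2)$, substitute for $\cos(\vartheta/2)$, and apply Jensen's inequality:

$$S_+-\bar a=\frac1\pi\sqrt{\frac b{D_-}}\int_0^{2\pi}\frac{\sqrt{AB-b^2\cos^2\vartheta}\,\sin(\vartheta/2)}{D}\,d\vartheta\ \ge\ \frac{4\sqrt{b(AB-b^2)/D_-}}{\pi\,(D_+-4b/3)}.\tag{4}$$

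At $\varrho=1/2$ and $q_4=0$, one has $(A,B,b)=(31/24,\,8/3,\,1)$. Hence

$$S^*\ge\frac12+\frac{33}{2\sqrt{6721}}+\frac{32}{37\pi}\sqrt{\frac{176}{141}}>0.5+0.2+0.3=X_*,$$

and case ii) holds. Only $q_4=0$ was used. Case ii) therefore also holds for three rods of lengths and masses $1,1,2$ with a single motor at the middle joint.

The four-rod arm satisfies the rank condition of Theorem 2 as well. The functions $S_\pm$ are analytic on $\{b>0\}=\{q_2\ne\pi\}$, which is connected in the torus of shapes. It is thus enough to find one point of rank two. By (4), $S_\pm=\bar a\pm\sqrt\varrho\,G$, where $\bar a$ and $G>0$ are smooth in $(\varrho,q_4)$ up to $\varrho=0$. The Jacobian of $(\bar a,\sqrt\varrho\,G)$ with respect to $(q_4,\varrho)$ is

$$\frac{G\,\partial_{q_4}\bar a}{2\sqrt\varrho}+O(\sqrt\varrho).$$

At $\varrho=0$ one has $\bar a=B/(A+B)$. The Jacobian is therefore nonzero for small $\varrho$ when $\sin q_4\ne0$.

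## V. Conclusion

For planar revolute arms with two passive joints, viscous joint friction bounds the passive velocities along all tracking motions exactly when $S^*\le X_*$. In the opposite case, growth occurs at zero tracking error, so no controller that tracks exactly can avoid it.

The growing solutions constructed here start at high passive speed and use references that are fast relative to the friction. No claim is made about growth from rest, or under nonzero parameter error. Spatial arms and arms with three or more passive joints remain to be classified.

## Appendix

### A. Proof of Lemma 1

The integral in (3) is continuous and strictly decreasing in $h_*$, from $+\infty$ at $1/D_-$ to zero. This gives existence, uniqueness, continuity, and $X>S_+$.

The frozen velocities satisfy

$$v_1=p_1/D-av_2,\qquad\text{hence}\qquad \omega_1=p_1\langle1/D\rangle-\bar a\,\omega_2.\tag{5}$$

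This is positive on lower rotations. On upper rotations, $\omega_1/\omega_2$ is the normalized integral in (3), evaluated at $2H/p_1^2$, minus $\bar a$. The sign statement follows. If $b=0$, then $v_1=(p_1-p_2)/A$ and $I=p_2$, so $X=1$.

Finally, take an upper rotation with $\omega_1=0$ and period $T$. Every material point $Z(t)\in\mathbb C$, measured from $O$, is $T$-periodic. Expanding in Fourier series and using $n^2\ge n$,

$$\int_0^T|\dot Z|^2dt\ge\frac{2\pi}T\int_0^T\operatorname{Im}(\bar Z\dot Z)\,dt.$$

Integration over the mass gives $2HT\ge2\pi p_1$. Also $2HT=\oint p\cdot dq_n=2\pi I$. Thus $X\ge1$. ∎

### B. Proofs of Theorem 1 i) and Proposition 1

*Equations of motion.* The coupling block of $M$ has the form

$$M_{nc}=N(\theta,c)+\partial_{q_n}\chi,$$

where $\chi(q)$ is a row of smooth periodic functions. Indeed, the column of an actuated joint beyond $O$ does not depend on $\varphi$. For a joint at $O_j$ before $O$, split the velocity $i(Z-O_j)$ as $i(Z-O)+i(O-O_j)$. Its column is then the first column of $M_n$ plus the gradient of $\int i(O-O_j)\cdot Z\,dm$.

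Subtract $\frac d{dt}(\chi\dot r)$ from the Lagrangian, and let $p=M_n\dot q_n+N\dot r+M_{nc}\dot e$. When $\dot e$ is bounded, the passive equations become

$$\dot q_n=\partial_p\mathcal H,\qquad \dot p=-\partial_{q_n}\mathcal H-F\dot q_n,\qquad \mathcal H=H+H_1-v^\top M_{nc}\dot e+H_0.\tag{6}$$

Here $H_1=-v^\top N\dot r$ does not depend on $\varphi$, and $H_0(q_n,t)$ is bounded together with its $q_n$-derivatives. In particular,

$$\dot q_n=v+O(1),\qquad \dot p_1=-f_1v_1+O(1+|\dot e||p|),\tag{7}$$

$$|\dot H|\le K(1+H).\tag{8}$$

*Averaging.* Let $G$ be $p_1$ or $I$. For $I$, restrict $p/|p|$ to a compact set of rotating states. Since $G$ is homogeneous of degree one and $\{G,H\}=0$,

$$\dot G=\Phi_G+O(1+|\dot e||p|),\qquad \Phi_G=\partial_cG\,\dot r+\{G,H_1\}-\partial_pG\cdot Fv.$$

Suppose that $|p|$ is of order $1/\varepsilon$. Let $\langle\Phi_G\rangle_L$ be the mean of $\Phi_G$ over time $L$ along the frozen motion issued from $(\theta,\varepsilon p,c)$, with $\dot r$ held fixed. By Gronwall's inequality, it differs by $O_L(\varepsilon)$ from the mean of $\varepsilon\Phi_G$ along the true motion on $[t,t+\varepsilon L]$. On intervals of bounded length, therefore,

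$$\varepsilon\,[G(t')-G(t)]=\int_t^{t'}\langle\Phi_G\rangle_L+O_L(\varepsilon)+O\Big(\int_t^{t'}|\dot e|\Big).\tag{9}$$

On compact sets of rotating states, $\langle\cdot\rangle_L\to\langle\cdot\rangle$ uniformly. Differentiating the integral that defines $I$ gives

$$\omega_2\,dI=dH-\omega_1\,dp_1-\langle\partial_cH\rangle\,dc.$$

Also $\langle\{H,H_1\}\rangle=0$. The terms containing $\dot r$ thus average to zero, and the averaged equations are

$$\dot p_1=-f_1\omega_1,\qquad \dot I=-\frac{f_1(\langle v_1^2\rangle-\omega_1^2)+f_2\langle v_2^2\rangle}{\omega_2}.\tag{10}$$

So $\sigma I$ has a strictly negative mean derivative.

On a nonrotating frozen motion with $p\ne0$, one has $p_1\ne0$, and $\theta$ stays in an interval of length $2\pi$. Then $\int av_2\,dt$ is bounded. By (5), $\langle\Phi_{|p_1|}\rangle_L\le-k$ for large $L$, uniformly on the level set of $(H,p_1,c)$.

*Boundedness.* Assume $S^*\le X_*$. Define

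$$W=\max\{|p_1|,\ \sigma I/X_*\}$$

on rotating states, and $W=|p_1|$ elsewhere. At the boundary of the rotating region, the limits of $\sigma I$ are at most $S_+|p_1|\le X_*|p_1|$. Hence $W$ is continuous. It is also homogeneous and positive for $p\ne0$, so it is comparable to $|p|$.

Suppose that $W$ is unbounded along a tracking motion. Choose $t_j\to\infty$ with

$$W_j:=W(t_j)=\max_{[0,t_j]}W\to\infty.$$

Along a subsequence, $(\theta,p/W_j,c)(t_j)$ converges, modulo $2\pi$ in the angles, to a state with $W=1$. There are two cases.

1. The limit is rotating and $\sigma I/X_*=1$. Take $G=\sigma I/X_*$.
2. Otherwise, $|p_1|=1$ at the limit. Take $G=|p_1|$. The limit is either nonrotating, or rotating with $\sigma I<X_*|p_1|$. In the latter situation, Lemma 1 and the symmetry $p\mapsto-p$ give $p_1\omega_1>0$.

In both cases $G\le W$ and $G(t_j)/W_j\to1$. For some $L$, moreover, $\langle\Phi_G\rangle_L\le-k$ near the component of the level set of $(H,p_1,c)$ through the limit.

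By (7) and (8), the functions $H/W_j^2$, $p_1/W_j$ and $c$ are uniformly Lipschitz near $t_j$. The rescaled state therefore stays in that neighborhood on $[t_j-\delta,t_j]$, for a fixed small $\delta$. The integral of $|\dot e|$ over this interval tends to zero, since $\dot e\in L^2$. Equation (9) gives

$$G(t_j-\delta)\ge(1+k\delta-o(1))\,W_j>W_j.$$

This contradicts the choice of $t_j$ and proves Theorem 1 i). ∎

*Proof of Proposition 1.* Replace $X_*$ in the definition of $W$ by any number greater than $S^*$. Suppose that there are record times $t_j$ as above with $W_j>|p_1(t_j)|$. Their limit must then be rotating, and falls under case 1. That case uses only $f_2>0$, so it again gives a contradiction. Hence

$$W(t)\le K+\max_{[0,t]}|p_1|.$$

With $f_1=0$ and $e\equiv0$, equation (6) gives $\dot p_1=-\partial_\varphi H_0$. This is bounded, and it vanishes for a passive base joint without gravity. ∎

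### C. Motion near the separatrices

From now on, $e\equiv0$. A *stroke* is a reference segment $r(t)=\gamma(t/\nu)$, where $\gamma:[0,1]\to\mathbb R^m$ is smooth and constant near its ends. During a stroke we measure time in units of $\nu$. The reference then becomes $\gamma$, the friction $\nu F$, and the gravity $\nu^2g$.

In these units, let $P=\varepsilon p$, with $P_1(0)\in[1,2]$ and $|P(0)|\le K$. By (6) and (8),

$$k\le|P|\le K,\qquad P_1=P_1(0)+O(\nu+\varepsilon).\tag{11}$$

Once $\gamma$ is fixed, choose $\rho,\delta,\nu,\varepsilon$ in this order, each sufficiently small given the previous ones. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small in this way. Unless stated otherwise, $K$ and $k$ do not depend on these four parameters.

Let $E=H(\theta,P,c)-P_1^2/(2D_-)$. Where $b>0$,

$$E=z^2-\zeta^2,\qquad z=\frac{P_2-aP_1}{\sqrt{2\mu}},\qquad \zeta=P_1\sqrt{\frac{2b}{DD_-}}\,\sin\frac\vartheta2 .$$

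Equations (9), (10) and the definition of $x_\pm$ give the following fact.

**(A)** As long as $x$ stays at distance at least $\delta^2$ from $[S_-,S_+]$, it varies by $O_\delta(\nu)$. On the level $E=\delta$, that distance lies between $k\delta$ and $o(1)$.

The *strip* is the set $|\vartheta|\le\rho$ modulo $2\pi$. When $E\ge-2\delta$, one has $|z|\ge k\rho$ outside its interior, and $\dot\vartheta$ has the sign of $z$ there. A motion with $|E|\le2\delta$ thus alternates between *visits* to the strip and *laps* outside it. A lap is upper or lower according to the sign of $z$.

A visit is a *transmission* if it leaves on the side opposite to its entry, and a *reflection* otherwise. A transmission passes through $\vartheta\in2\pi\mathbb Z$, where $E\ge0$. A reflection passes through $z=0$, where $E\le0$.

**Lemma 2.** *While $|E|\le2\delta$ and $\gamma$ stays in a fixed compact coordinate box on which $b>0$, the following hold.*

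*a) During a visit, complete or not, $E$ varies by at most $K\rho\varepsilon$. If $|E|\ge2K\rho\varepsilon$ at some instant of the visit, its duration is at most $K\varepsilon\log(1/|E|)$.*

*b) A lap lasts $O_\rho(\varepsilon)$, and $E$ varies by $O_\rho(\varepsilon)$ during it. The net change of $E$ is $-2\pi\varepsilon P_1(\dot S_++o(1))$ on an upper lap, and $2\pi\varepsilon P_1(\dot S_-+o(1))$ on a lower lap.*

*c) The initial states $(q_n,P)$ leading to a visit longer than $2\rho$ have volume $O_\rho(\exp(-k\rho/\varepsilon))$.*

*Proof.* A prime denotes differentiation with respect to $\tau=t/\varepsilon$.

a) Near the saddle, $u=z+\zeta$ and $w=z-\zeta$ are smooth coordinates replacing $(\theta,P_2)$, and $E=uw$. With $\lambda=\{u,w\}\ge k$,

$$u'=\lambda u+O(\varepsilon),\qquad w'=-\lambda w+O(\varepsilon).$$

On a visit occupying $0\le\tau\le L$, integrate $w$ forward and $u$ backward:

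$$|w|\le K\rho\exp(-k\tau)+K\varepsilon,\qquad |u|\le K\rho\exp(-k(L-\tau))+K\varepsilon.$$

Since $|E'|\le K\varepsilon(|u|+|w|)$, the variation of $E$ is at most $K\varepsilon(\rho+\varepsilon L)$. This suffices when $L\le\rho/\varepsilon$. Multiplying the two bounds gives $|E|\le K\rho^2\exp(-kL)+K\rho\varepsilon$. This covers $L>\rho/\varepsilon$ and yields the bound on the duration.

b) A lap takes $\tau$-time $O_\rho(1)$. It follows a frozen separatrix with an error that tends to zero with $\delta$ and $\varepsilon$. Along it,

$$E'=\varepsilon\big(\partial_cE\,\dot\gamma+\{H,H_1\}\big)+O(\varepsilon\nu+\varepsilon^2).$$

The term in parentheses vanishes at the saddle. Extending its integral to the whole separatrix therefore costs $O(\rho)$. The term $\{H,H_1\}$ integrates to zero, because $H_1$ has the same value at both ends.

On the separatrix $P_2=P_2^\pm(\theta,c)$, one has $\partial_cE=-v_2\,\partial_cP_2^\pm$. Hence $\int\partial_cE\,d\tau=\mp2\pi P_1\partial_cS_\pm$, as required.

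c) Such a visit contains one of the finitely many intervals $[j\rho,(j+1)\rho]$. On that interval use the coordinates $(u,w,P_1,\rho\varphi)$, in the convex region $|u|,|w|\le K\rho$, $\frac12\le P_1\le3$. The Jacobian of the vector field is

$$\operatorname{diag}(\lambda,-\lambda,0,0)+O(\rho).$$

For the difference $\Delta$ of two solutions in this region, the cone $|\Delta u|\ge|\Delta(w,P_1,\rho\varphi)|$ is thus forward invariant, and $|\Delta u|'\ge k|\Delta u|$ in it.

Suppose that two solutions differ only in $u$ at time $j\rho$, and that both stay until $(j+1)\rho$. Their initial difference is then at most $K\exp(-k\rho/\varepsilon)$. Fubini's theorem gives the volume bound at time $j\rho$. The divergence of (6) is $-\nu\operatorname{tr}(FM_n^{-1})$, so pulling back to time zero costs a bounded factor. ∎

We will also use the following consequence of a) and b).

**(B)** Suppose that $E$ moves monotonically from visit to visit, by at least $k\varepsilon$ each time. It then traverses the range $[k\varepsilon,\delta]$ in time at most

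$$\sum_{i\le\delta/(k\varepsilon)}\Big(K\varepsilon\log\frac1{ik\varepsilon}+O_\rho(\varepsilon)\Big)=O_\rho\Big(\delta\log\frac1\delta\Big)=o(1).$$

### D. Proof of Theorem 1 ii)

*Choice of shapes.* Take $c_0$ with $X(c_0)=X_*$. By Sard's theorem, choose a regular value $x_0\in(X_*,S^*)$ of $S_+$ on $\{b>0\}$.

Follow a path from $c_0$ to a maximizer of $S_+$, and let $c_*$ be its first point with $S_+=x_0$. Then $b(c_*)>0$, since $b=0$ implies $S_+=\bar a<1$. Take a small coordinate box $U$ around $c_*$ in which $S_+$ is a coordinate. The path joins $c_0$ to a point $c_1\in U$ within $\{S_+\le x_0-\eta\}$, for some $\eta>0$.

Fix a small $d>0$. Let $\gamma$ follow this path and reach $c_1$ at time $t_0$. Let it continue along a segment in $U$ up to $S_+=x_0+2d$, and return to $c_0$ by the same route. Let $t_1$ be the time on the return at which $S_+=x_0+d$, and arrange that $\dot S_+(t_1)<0$.

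Start at $c_0$ on an upper rotation with $x=x_0$ and large $p_1$. Pause for an original time $T\in[0,K_0\nu]$, with $K_0$ fixed below, and then perform the stroke. The pause changes $x$ and $\log p_1$ by $O(\nu)$. By (A), the state at $t_0$ is an upper rotation with $E\ge k$. We show that some $T$ gives $x\ge x_0+d/2$ at the end of the stroke.

*Choice of the pause.* Lift the angles to $\mathbb R$. The stroke changes $\theta$ by at most $K/\varepsilon$, while the pause advances it by at least $kT/(\nu\varepsilon)$. For a suitable constant $K_0$, there is thus an integer $j$ such that

$$\vartheta<2\pi j\ \text{ on }[t_0,t_1]\ \text{ if }T=0,\qquad \vartheta(t_0)>2\pi j+\rho\ \text{ if }T=K_0\nu.$$

Call the motion *forward* on $[t_0,t]$ if $E\ge-\delta$ there, and $z\ge0$ whenever it is outside the strip. This property passes to limits.

On an interval where $E<0$, the motion cannot meet $\vartheta\in2\pi\mathbb Z$. For a forward motion, such an interval contains at most one lap and two visits. Lemma 2 then improves the bound to $E\ge-O_\rho(\varepsilon)$. Since the edges of the strip are crossed transversally, a forward motion that ends outside the strip stays forward under small changes of $T$.

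Let $\mathcal T$ be the set of pauses for which, at some $t\in[t_0,t_1]$, the motion is forward on $[t_0,t]$ and $\vartheta(t)>2\pi j+\rho$. This set is relatively open. It contains $K_0\nu$ and does not contain $0$. Choose a boundary point $T\notin\mathcal T$.

Approach $T$ from within $\mathcal T$, and pass to the limit in the first times at which $\vartheta\ge2\pi j+\rho$. This gives $t\le t_1$ such that the motion is forward on $[t_0,t]$, with $\vartheta(t)=2\pi j+\rho$ and $z(t)>0$. If $t<t_1$, then $T$ would belong to $\mathcal T$. Hence $t=t_1$.

The motion therefore leaves the strip in the positive direction at $t_1$. That visit is a transmission or was already under way at $t_0$, so it contains an instant with $E\ge0$. Lemma 2 a) gives $E(t_1)\ge-K\rho\varepsilon$.

Near $t_1$, while $E\le\delta$, each upper lap raises $E$ by at least $k\varepsilon$, and each visit changes it by at most $K\rho\varepsilon$. All subsequent visits are thus transmissions. By (B), $E\ge\delta$ is reached within time $o(1)$, and at that moment $x>S_+=x_0+d-o(1)$. From then on $S_+$ never exceeds its current value. Fact (A) gives $x\ge x_0+d/2$ at the end of the stroke.

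*Gain.* Now rest at $c_0$. By (11), $x\le K$. On the range $x_0\le x\le K$, Lemma 1 shows that the averaged equations (10) satisfy

$$\dot p_1\ge kp_1,\qquad -K\le\dot x\le-k.$$

By (9), the true $x$ returns to $x_0$ after a time bounded above and below, and $p_1$ is multiplied by at least $1+k$. These bounds do not depend on $\nu$. The pause and the stroke cost only a factor $1-O(\nu)$.

Fix $\rho$, $\delta$ and a small $\nu$. For every sufficiently large $p_1$, the cycle returns to $c=c_0$ and $x=x_0$ with $p_1$ multiplied by at least $1+k/2$. Repeat it indefinitely. The reference consists of copies of one stroke separated by rests of bounded length, so it is smooth and admissible. Equations (7) and (8) give the exponential lower bound at all times.

Finally, the total energy has derivative at most $\bar\tau^\top\dot r$. A bounded torque would allow only linear energy growth, so $\bar\tau$ is unbounded. ∎

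### E. Proof of Theorem 2

*The stroke.* Keep $c_0$ as in Appendix D. Move $c_*$ slightly within $U$ to a point of rank two, and reset $x_0=S_+(c_*)>X_*$. The new point is still reached from $c_0$ by a path on which $S_+<x_0$ before its endpoint. The functions $\Delta_\pm=S_\pm-S_\pm(c_*)$ are part of a coordinate system near $c_*$.

For small $d>0$, set $\kappa=1+d^2$ and follow three segments:

1. $\Delta_-=\kappa\Delta_+$, with $\Delta_+$ increasing from $-3d$ to $3d$;
2. $\Delta_-=3\kappa d$, with $\Delta_+$ increasing to $3\kappa^2d+d$;
3. $\Delta_+=\kappa\Delta_-+d$, with $\Delta_-$ decreasing from $3\kappa d$ to $-3d$.

Join both ends to $c_0$ within $\{S_+\le x_0-2d\}$. Parametrize this loop smoothly, with nonzero speed inside segments 1 and 3.

We claim that an upper rotation with $x=x_0+y$ and $|y|\le d$ ends the stroke as an upper rotation with

$$x=x_0+\kappa^2y+d+o(1),\tag{12}$$

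unless it belongs to the exceptional set of Lemma 2 c).

By (A), the motion first reaches $E=\delta$ on segment 1, when $\Delta_+=y+o(1)$. Let $\Theta=2\pi P_1\dot S_+\ge k$ at that time. For a time $o(1)$ afterwards, Lemma 2 gives the following changes of $E$:

| Event | Change of $E$ |
|---|---|
| upper lap | $-\varepsilon(\Theta+o(1))$ |
| lower lap | $+\varepsilon(\kappa\Theta+o(1))$ |
| visit | $\varepsilon\,o(1)$ |

Thus $E$ decreases until the first reflection. A reflection must occur, because transmissions require $E\ge-K\rho\varepsilon$. The visit before it was a transmission, so $E\ge-\varepsilon(\Theta+o(1))$ after the reflection. The next lap is a lower one, and ends with

$$E\ge\varepsilon\big((\kappa-1)\Theta-o(1)\big)\ge k\varepsilon.$$

All later visits are therefore transmissions, and $E$ increases to $\delta$.

Only a bounded number of these visits have $E\le k\varepsilon$, and each of them lasts at most $2\rho$. Together with (B), this confirms that the whole passage takes time $o(1)$. The motion emerges as a lower rotation with

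$$x=S_-(c_*)+\kappa y+o(1).$$

By (A), this value persists until segment 3 reaches $\Delta_-=\kappa y+o(1)$. There, lower laps decrease $E$, and upper laps increase it $\kappa$ times as much. The same argument applies with the two kinds of lap exchanged. A last use of (A) gives (12).

*The rest.* At $c_0$, write (10) on upper rotations as $(\dot p_1,\dot I)=(Q_1,Q_2)$. This field is homogeneous of degree one, so

$$\dot x=R(x):=Q_2(1,x)-xQ_1(1,x).$$

Near $x_0$, one has $Q_1>0$ and $R<0$. Euler's identity gives

$$\frac{dR}{dx}=\operatorname{div}Q-2Q_1(1,x).$$

The friction field has divergence $-\operatorname{tr}(FM_n^{-1})$. Passing to action–angle variables preserves volume, and averaging removes the derivatives in the angles. Hence $\operatorname{div}Q=-\langle\operatorname{tr}(FM_n^{-1})\rangle<0$, and $dR/dx<0$ near $x_0$.

Rest for the time in which the flow of $R$ takes $x_0+d$ to $x_0$. This time is of order $d$. For the limiting stroke map (12) followed by this rest, $y=0$ is a fixed point. On $[-d,d]$, the composed map has Lipschitz constant at most

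$$(1+d^2)^2\exp(-k_0d),$$

and it multiplies $p_1$ by at least $\exp(k_0d)$. Here $k_0>0$ does not depend on $d$. Fix $d$ so small that the Lipschitz constant is less than one. Then fix $\rho$, $\delta$ and $\nu$. From now on, constants may depend on all of these.

*Iteration.* Repeat the stroke and the rest periodically, and let $\Psi$ be the period map of (6). Let $\mathcal K$ be the set of upper rotations at $c_0$ with $p_1>0$ and $|x-x_0|<d$. At the start of a period $p=M_n\dot q_n$, so $\mathcal K$ is open and invariant under positive scaling of $\dot q_n$. On it, $p_1$ is comparable to $|\dot q_n|$.

Let $\mathcal K_V=\mathcal K\cap\{p_1\ge V\}$, and let $\mathcal B_V\subset\mathcal K_V$ be the set of states that are exceptional for the next stroke. For large $V$, (9), (11) and (12) show that $\Psi$ maps $\mathcal K_V\setminus\mathcal B_V$ into $\mathcal K$ and multiplies $p_1$ by at least some $\ell>1$. Summing Lemma 2 c) over dyadic ranges of $p_1$ gives

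$$\operatorname{vol}\mathcal B_V\le K\exp(-kV).$$

The map $\Psi$ is a diffeomorphism whose Jacobian is bounded below, since (6) has bounded divergence. Therefore

$$\operatorname{vol}\bigcup_{n\ge0}\Psi^{-n}(\mathcal B_{\ell^nV})\le\sum_{n\ge0}K^{n+1}\exp(-k\ell^nV)\le\exp(-kV/2)$$

for large $V$. Every other point of $\mathcal K_V$ returns to $\mathcal K$ after each period, with $p_1$ multiplied by at least $\ell^n$ after $n$ periods. Equations (7) and (8) extend the bound to intermediate times. ∎
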